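# A SHORT PROOF OF EXACT SPECTRAL ELIMINATION FOR STOCHASTIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training with stochastic depth estimates an expected gradient by averaging over random masks. A recent theorem states that drawing one mask from each coset of a binary subspace cancels a prescribed set of Fourier modes and lowers the covariance by exactly their contribution. Its proof expands the gradient in the Fourier basis, computes the mean of every character on every coset, and applies orthogonality and the law of total covariance. We give a proof that needs none of these steps. Two sampled masks always lie in different cosets, and expanding the indicator of that event gives the full matrix identity. The argument also yields the formulas for arbitrary survival probabilities and for coordinate-balanced sampling.

## 1 INTRODUCTION

Stochastic depth (Huang et al., 2016) switches the blocks of a residual network on and off according to a random mask. If $g(z)$ is the gradient under mask $z$, a training step estimates the mean of $g$ by

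$$\widehat g=\frac1M\sum_{i=1}^M g(Z^{(i)}).$$

Anonymous (2026), which we call the source paper, analyzes two ways of choosing these masks jointly. Its main theorem, *exact spectral elimination* (Theorem 4.2 there and here), concerns uniform masks and a binary matrix $A$ with row space $W$. One mask is drawn from each set $\{z:Az=h\}$. The nonzero modes in $W$ then cancel, and the covariance falls below that of i.i.d. sampling by $\frac1M\sum_{S\in W\setminus\{0\}}b_Sb_S^\top$, where the $b_S$ are the Fourier coefficients of $g$.

The answer involves only the modes in $W$, whereas the original proof follows every mode through every stratum. This raises a question:

> *Can the covariance gain be obtained without computing any stratum mean?*

It can. Both estimators have the same mean, and their second moments have the same diagonal terms, so only pairs of distinct samples matter. For independent uniform masks $X$ and $Y$, the whole calculation is

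$$\begin{aligned}
\operatorname{Cov}(\widehat g_{\rm iid})-\operatorname{Cov}(\widehat g_{\rm exact})
&=\mathbb E\Big[\Big(\mathbf 1\{AX=AY\}-\frac1M\Big)g(X)g(Y)^\top\Big]\\
&=\frac1M\sum_{S\in W\setminus\{0\}}\mathbb E[\chi_S(X)g(X)]\;\mathbb E[\chi_S(Y)g(Y)]^\top .
\end{aligned}$$

The first equality expands a square, and the second expands the indicator. Each remaining expectation is $b_S$ by definition.

This paper contributes the following.

- **A simpler proof of the main theorem.** We prove exact cancellation, the matrix identity and the relative variance reduction, under the original hypotheses and without quoting any result.
- **One argument for both designs.** The same identity for pairs gives the source paper's Theorem 4.1 on coordinate-balanced sampling and its Proposition C.1 on general survival probabilities.

The designs and the theorems are due to the source paper. Proofs appear in the appendices, and the main theorem needs only A.1 and A.3.

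## 2 Related Work

**Stratified sampling.** The usual analysis splits the variance into parts within and between strata (Neyman, 1934). The source paper takes this route in its Theorem 3.2. Expressing a variance through the joint law of two sample points is also classical. It appears in survey sampling (Horvitz & Thompson, 1952) and in randomized quasi-Monte Carlo (Lemieux, 2018), and our Lemma 3.2 is an instance of it. For sampling patterns invariant under a group, Kazhdan et al. (2015) derive a spectral variance formula from representation theory.

**Boolean Fourier analysis.** The character expansion of a subspace indicator is standard, as is the Poisson summation formula for coset means (O'Donnell, 2014, Chapter 3). The closest calculation we know outside the source paper is in Kannan et al. (2016, proof of Theorem 3.4, part 2). They square the formula for a coset mean and average away the cross terms, which leaves the Fourier weight on $W$. Together with the classical variance split, this gives another proof of the covariance identity. Section 5 compares these routes with ours.

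**Latin hypercube sampling.** The coordinate-balanced design is a Latin hypercube sample (McKay et al., 1979) with each coordinate thresholded at its survival probability. Variance formulas for such designs and their extensions are given by Owen (1994), Hoshino & Takemura (2000) and He (2026). Stein (1987) analyzes Latin hypercubes by expanding the joint density of two sample points. We borrow that method. Our proof of Theorem 4.1 is essentially its binary case, and our observation is that it becomes shorter still for affine strata.

## 3 Formulation

### 3.1 Masks and Gradients

Fix survival probabilities $p_1,\dots,p_L\in(0,1)$. Let $\pi_\ell$ be the Bernoulli$(p_\ell)$ mass function, and put $\mu_p(x)=\prod_\ell\pi_\ell(x_\ell)$ for $x\in\{0,1\}^L$. Throughout, $X$ and $Y$ are independent masks with law $\mu_p$.

The gradient is an arbitrary function $g:\{0,1\}^L\to\mathbb R^P$, with mean $\mu=\mathbb E g(X)$. Its average over $M$ independent masks of law $\mu_p$ is $\widehat g_{\rm iid}$.

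### 3.2 Boolean Fourier Coefficients

For $S\subseteq[L]$, define

$$\chi_\ell(u)=\frac{u-p_\ell}{\sqrt{p_\ell(1-p_\ell)}},\qquad \chi_S(x)=\prod_{\ell\in S}\chi_\ell(x_\ell),\qquad b_S=\mathbb E[\chi_S(X)g(X)].$$

Write $\operatorname{Var}=\operatorname{tr}\operatorname{Cov}$ and $R_0=\operatorname{Var}(g(X))$, so that $\operatorname{Var}(\widehat g_{\rm iid})=R_0/M$. The source paper writes this total variance as $\sum_{S\ne\varnothing}\|b_S\|^2$. The two expressions agree by Parseval's identity, which is proved as (4) below.

### 3.3 Designs and Pair Densities

**Definition 3.1** (Design and pair density)**.** *Random masks $Z^{(1)},\dots,Z^{(M)}$ form a design if $\frac1M\sum_i\Pr(Z^{(i)}=x)=\mu_p(x)$ for every $x$. The pair density $k$ of the design is defined by*

$$\frac1{M^2}\sum_{i\ne j}\Pr(Z^{(i)}=x,\ Z^{(j)}=y)=k(x,y)\,\mu_p(x)\,\mu_p(y).$$

**Lemma 3.2** (Pair identity)**.** *For every design, $\widehat g=\frac1M\sum_i g(Z^{(i)})$ has mean $\mu$. Moreover, if real numbers $w_S$ satisfy*

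$$1-\frac1M-k(x,y)=\sum_S w_S\,\chi_S(x)\chi_S(y)\qquad\text{for all }x,y,$$

*then*

$$\operatorname{Cov}(\widehat g_{\rm iid})-\operatorname{Cov}(\widehat g)=\sum_S w_S\,b_Sb_S^\top .$$

## 4 Targeted Spectral Elimination

### 4.1 First-Order Spectral Elimination

**Construction.** Let $M\ge2$, with every $Mp_\ell$ an integer. Block $\ell$ is active in a uniformly random set of exactly $Mp_\ell$ of the $M$ masks, and these sets are independent across blocks. Let $\widehat g_{\rm FO}$ be the average of $g$ over the masks.

**Theorem 4.1** (First-order elimination; Anonymous, 2026)**.** *The estimator $\widehat g_{\rm FO}$ is unbiased, and*

$$\operatorname{Cov}(\widehat g_{\rm FO})=\frac1M\sum_{S\ne\varnothing}\Big[1+\frac{(-1)^{|S|}}{(M-1)^{|S|-1}}\Big]b_Sb_S^\top .$$

### 4.2 Exact Spectral Elimination

**Construction.** Let every $p_\ell$ equal $1/2$. View masks as vectors in $\mathbb F_2^L$, and view a set $S$ as its indicator vector $s$. Take $A\in\mathbb F_2^{r\times L}$ of rank $r$, with row space $W$, and put $M=2^r$. To target a given family of modes, one chooses $W$ to be their span.

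Independently for each $h\in\mathbb F_2^r$, draw $Z^{(h)}$ uniformly from $C_h=\{z:Az=h\}$. Let $\widehat g_{\rm exact}=\frac1M\sum_h g(Z^{(h)})$.

**Theorem 4.2** (Exact spectral elimination; Anonymous, 2026)**.** *The estimator $\widehat g_{\rm exact}$ is unbiased. Every realization of the masks satisfies*

$$\frac1M\sum_h\chi_S(Z^{(h)})=0\qquad\text{for all }S\in W\setminus\{0\},$$

*and*

$$\operatorname{Cov}(\widehat g_{\rm iid})-\operatorname{Cov}(\widehat g_{\rm exact})=\frac1M\sum_{S\in W\setminus\{0\}}b_Sb_S^\top\succeq0 .$$

*When $R_0>0$, it follows that*

$$\eta_{\rm exact}:=1-\frac{\operatorname{Var}(\widehat g_{\rm exact})}{\operatorname{Var}(\widehat g_{\rm iid})}=\frac1{R_0}\sum_{S\in W\setminus\{0\}}\|b_S\|^2 .$$

**General survival probabilities.** For other values of $p_\ell$, the source paper stratifies uniform latent bits and converts them randomly into masks. This multiplies each term in the expansion of the pair density by a weight $\rho_S^2$. Appendix B gives the statement and proof.

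## 5 Comparison with Earlier Proofs

The source paper's proof of Theorem 4.2 (its Appendices A.1 and A.3) has four stages.

1. It uses the law of total covariance to reduce the problem to the covariance of the stratum means.
2. It computes the mean of each character on each stratum. The cases $S\in W$ and $S\notin W$ are separate, and the latter uses $W=(\ker A)^\perp$ and a sign-reversing translation.
3. It inserts the Fourier expansion of $g$ to obtain the stratum means.
4. It removes the cross terms in their covariance by orthonormality of the induced characters on $\mathbb F_2^r$.

The route through Kannan et al. (2016) replaces stages 2 and 3 by the Poisson summation formula and keeps stages 1 and 4. A route through group invariance first needs a general diagonalization theorem, and then the variance of every sampled character, inside and outside $W$.

Our proof replaces stage 1 by the expansion of a square. It replaces stages 2–4 by the single line (2), which comes from multiplying out $\prod_a(1+(-1)^{u_a})$. This elementary sum also underlies the orthonormality in stage 4, so it is not an added ingredient. No character outside $W$ appears, and we never need the characters to form a basis. No cross term $b_Sb_T^\top$ with $S\ne T$ has to be cancelled, because none is produced.

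## 6 Conclusion

The covariance gain of a mask sampler is determined by its pair density. For affine stratification that density is $\mathbf 1\{Ax\ne Ay\}$, and expanding it proves exact spectral elimination. The source paper's training bounds use a sampler only through its mean and variance, so they are unaffected, and we have not revisited them.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant or a human reviewer.

## A Proofs

### A.1 Proof of Lemma 3.2

*Proof.* The design condition gives $\mathbb E\widehat g=\mu$. Separating the terms $i=j$ and $i\ne j$ in $\widehat g\,\widehat g^\top$ gives

$$\mathbb E[\widehat g\,\widehat g^\top]=\frac1M\mathbb E[g(X)g(X)^\top]+\mathbb E[k(X,Y)\,g(X)g(Y)^\top].$$

For i.i.d. masks, $k=1-\frac1M$. Subtracting,

$$\operatorname{Cov}(\widehat g_{\rm iid})-\operatorname{Cov}(\widehat g)=\mathbb E\Big[\Big(1-\frac1M-k(X,Y)\Big)g(X)g(Y)^\top\Big].$$

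Since $X$ and $Y$ are independent, the term $w_S\chi_S(X)\chi_S(Y)$ contributes $w_Sb_Sb_S^\top$. □

### A.2 Proof of Theorem 4.1

*Proof.* Each mask has law $\mu_p$, so the masks form a design. In particular, $\chi_\ell(Z^{(i)}_\ell)$ has mean $0$ and second moment $1$.

By symmetry, $c=\mathbb E[\chi_\ell(Z^{(i)}_\ell)\chi_\ell(Z^{(j)}_\ell)]$ is the same for all $i\ne j$. The construction forces $\sum_j\chi_\ell(Z^{(j)}_\ell)=0$. Multiplying by $\chi_\ell(Z^{(i)}_\ell)$ and taking expectations gives $1+(M-1)c=0$. Thus $c=-1/(M-1)$ for every $\ell$.

Since $\chi_\ell(0)\chi_\ell(1)=-1$ and $1+\chi_\ell(u)^2=1/\pi_\ell(u)$, any two bits $u,v$ satisfy

$$\mathbf 1\{v=u\}=\pi_\ell(u)\big(1+\chi_\ell(u)\chi_\ell(v)\big).\tag{3}$$

Apply this to $\mathbf 1\{Z^{(i)}_\ell=x_\ell\}$ and $\mathbf 1\{Z^{(j)}_\ell=y_\ell\}$, multiply, and take expectations. For $i\ne j$,

$$\Pr(Z^{(i)}_\ell=x_\ell,\ Z^{(j)}_\ell=y_\ell)=\pi_\ell(x_\ell)\pi_\ell(y_\ell)\big(1+c\,\chi_\ell(x_\ell)\chi_\ell(y_\ell)\big).$$

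The blocks are independent, so

$$k(x,y)=\frac{M-1}M\prod_\ell\big(1+c\,\chi_\ell(x_\ell)\chi_\ell(y_\ell)\big)=\frac{M-1}M\sum_Sc^{|S|}\chi_S(x)\chi_S(y).$$

Lemma 3.2 now gives unbiasedness and

$$\operatorname{Cov}(\widehat g_{\rm FO})=\frac1M\operatorname{Cov}(g(X))+\frac{M-1}M\sum_{S\ne\varnothing}c^{|S|}b_Sb_S^\top .$$

Finally, the product of (3) over $\ell$ reads $\mathbf 1\{y=x\}=\mu_p(x)\sum_S\chi_S(x)\chi_S(y)$. Multiply by $\mu_p(y)g(x)g(y)^\top$, sum over $x$ and $y$, and subtract $\mu\mu^\top=b_\varnothing b_\varnothing^\top$. This gives

$$\operatorname{Cov}(g(X))=\sum_{S\ne\varnothing}b_Sb_S^\top.\tag{4}$$

Substituting (4) and the value of $c$ proves the theorem. □

### A.3 Proof of Theorem 4.2

*Proof.* Each $C_h$ has $2^L/M$ points, so $\Pr(Z^{(h)}=x)=M\mu_p(x)\mathbf 1\{Ax=h\}$. Averaging over $h$ shows that the masks form a design. Multiplying two of these probabilities and summing over $h\ne h'$ gives

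$$k(x,y)=\mathbf 1\{Ax\ne Ay\}.$$

For $u\in\mathbb F_2^r$,

$$\sum_{t\in\mathbb F_2^r}(-1)^{t^\top u}=\prod_{a=1}^r\big(1+(-1)^{u_a}\big)=M\,\mathbf 1\{u=0\}.\tag{1}$$

Since $p_\ell=1/2$, we have $\chi_S(x)=(-1)^{|S|}(-1)^{s^\top x}$. As $t$ ranges over $\mathbb F_2^r$, the vector $s=A^\top t$ ranges once over $W$. Taking $u=A(x+y)$ in (1) therefore gives

$$1-k(x,y)=\mathbf 1\{Ax=Ay\}=\frac1M\sum_{S\in W}\chi_S(x)\chi_S(y).\tag{2}$$

The term $S=\varnothing$ equals $1/M$, so Lemma 3.2 gives unbiasedness and the covariance identity. Taking traces and dividing by $R_0/M$ gives $\eta_{\rm exact}$.

For the cancellation, let $s=A^\top t$ with $t\ne0$. Then $\sum_h\chi_S(Z^{(h)})=(-1)^{|S|}\sum_h(-1)^{t^\top h}=0$, again by (1). □

## B General Survival Probabilities for Theorem 4.2

Keep $A$, $W$, $M$ and $C_h$ as in Section 4.2, and let $p_\ell\in(0,1)$ be arbitrary. Put

$$m_\ell=\min(p_\ell,1-p_\ell),\qquad \rho_\ell=\frac{m_\ell}{\sqrt{p_\ell(1-p_\ell)}},\qquad \rho_S=\prod_{\ell\in S}\rho_\ell .$$

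For $u\in\{0,1\}^L$, let $Q(\cdot\mid u)$ be the law of independent bits with means $p_\ell+m_\ell(2u_\ell-1)$. Independently for each $h$, draw $U^{(h)}$ uniformly from $C_h$, and then draw $Z^{(h)}$ from $Q(\cdot\mid U^{(h)})$.

**Proposition B.1** (Anonymous, 2026, Proposition C.1)**.** *These masks form a design. The average $\widehat g_{\rm exact}=\frac1M\sum_hg(Z^{(h)})$ is unbiased, and*

$$\operatorname{Cov}(\widehat g_{\rm iid})-\operatorname{Cov}(\widehat g_{\rm exact})=\frac1M\sum_{S\in W\setminus\{0\}}\rho_S^2\,b_Sb_S^\top\succeq0 .$$

*Hence $\operatorname{Var}(\widehat g_{\rm exact})=\frac1M\big(R_0-\sum_{S\in W\setminus\{0\}}\rho_S^2\|b_S\|^2\big)$.*

*Proof.* Let $\psi_S(u)=\prod_{\ell\in S}(2u_\ell-1)$ denote the characters of the uniform case. Then

$$2^{-L}\sum_uQ(x\mid u)\,\psi_S(u)=\rho_S\,\chi_S(x)\,\mu_p(x).\tag{5}$$

Indeed, the left side factors over coordinates. A coordinate $\ell\notin S$ contributes $\pi_\ell(x_\ell)$, and a coordinate $\ell\in S$ contributes $(2x_\ell-1)m_\ell=\rho_\ell\chi_\ell(x_\ell)\pi_\ell(x_\ell)$.

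By A.3, the $U^{(h)}$ form a design for the uniform law, with pair density $1-\frac1M\sum_{S\in W}\psi_S(u)\psi_S(v)$. So the case $S=\varnothing$ of (5) says that the $Z^{(h)}$ form a design for $\mu_p$. Applying (5) in both variables, their pair density satisfies

$$\begin{aligned}
k(x,y)\mu_p(x)\mu_p(y)&=4^{-L}\sum_{u,v}Q(x\mid u)Q(y\mid v)\Big(1-\frac1M\sum_{S\in W}\psi_S(u)\psi_S(v)\Big)\\
&=\mu_p(x)\mu_p(y)\Big(1-\frac1M\sum_{S\in W}\rho_S^2\,\chi_S(x)\chi_S(y)\Big).
\end{aligned}$$

Lemma 3.2 gives unbiasedness and the covariance identity, and taking traces gives the variance. □
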